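\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=false]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}

\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\z{{\bf z}}
\def\Ez{\mathbb E_{\bf z}}
\def\cP{\mathcal P}
\def\cE{\mathcal E}
\def\cR{\mathcal R}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}

\title{\textbf{Kernel large-margin learning in high dimensions:\\ exact errors and data piling at every polynomial sample size}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine the behaviour of kernel large-margin unified machines (LUMs), including the support vector machine (SVM) and distance-weighted discrimination, when the sample size $m$ grows like any power of the dimension $d$. The inputs are uniform on a sphere or a cube, and the class probability is arbitrary apart from a non-separability condition. For $m\asymp d^k$, the score at a new point behaves like a deterministic polynomial plus an independent Gaussian variable, both given by an explicit convex problem. This yields the exact misclassification error and the exact fraction of piled data. Between these scales the machine minimizes a Moreau envelope of its loss. There, the only LUM that is Bayes consistent for all polynomial class probabilities of degree $k$ on the cube is an SVM that piles almost all of its data.
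\end{abstract}

\section{Introduction}

The large-margin unified machines (LUMs) of Liu, Zhang and Wu \cite{LZW} run from soft classifiers, which estimate class probabilities, to the hard support vector machine (SVM) \cite{CV}. The family contains distance-weighted discrimination (DWD) \cite{MTA}, which was designed to avoid data piling: in high dimensions, many training points receive exactly the same SVM margin. Fan and Xiang \cite{FX} began an error analysis of the family by proving comparison theorems, which bound the excess misclassification error in terms of the excess generalization error. Such bounds do not say what a LUM does in the high-dimensional setting that motivated it. What is its error, how much of the sample piles up, and does piling do harm? We answer these questions for kernel LUMs at every sample size that is polynomial in the dimension.

Let $X$ be the cube $\{-1,1\}^d$ or the sphere of radius $\sqrt d$ in $\RR^d$. Let $P$ be a distribution of $z=(x,y)\in X\times\{-1,1\}$ whose marginal $P_X$ is uniform. The function $\eta(x)=P(y=1|x)$ may depend on $d$ in any way. We write $\cR$ for the misclassification error and $f_c=\sgn(2\eta-1)$ for the Bayes rule. Fix a kernel
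$$K(x,x')=\sum_{j\ge0}b_j\Big(\frac{x\cdot x'}{d}\Big)^j,\qquad b_j>0,\quad \sum_jb_j=1 .$$
Examples are the Gaussian kernel $e^{-|x-x'|^2/d}$ and the Laplace kernel $e^{-|x-x'|/\sqrt d}$. Given a fixed cost $C>0$ and an independent sample $\z=\{z_i\}_{i=1}^m$ from $P$, the machine is
\begin{equation}\label{alg}
f_\z=\arg\min_{f\in\mathcal H_K}\Big\{\frac12\|f\|_K^2+C\sum_{i=1}^mV(y_if(x_i))\Big\}.
\end{equation}

\begin{defi}
A loss $V:\RR\to\RR_+$ is admissible if it is convex, nonincreasing and $1$-Lipschitz, and $V(0)>\inf V$. For $\tau>0$, its Moreau envelope is
$$V_\tau(t)=\min_{u\in\RR}\Big\{V(u)+\frac{(t-u)^2}{2\tau}\Big\},$$
and the minimizing $u$ is denoted by $\prox_{\tau V}(t)$.
\end{defi}

The logistic loss is admissible. So is the LUM loss with parameters $0\le p\le\infty$ and $0<q\le\infty$,
$$V(t)=\begin{cases}1-t,& t<\frac p{1+p},\\[2pt]
\frac1{1+p}\Big(\frac q{(1+p)t-p+q}\Big)^q,& t\ge\frac p{1+p},\end{cases}$$
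where infinite values are understood as limits. The SVM is $p=\infty$ and DWD is $p=q=1$.

Let $\|\cdot\|$ be the $L^2$ norm and $\cP_k$ the space of polynomials of degree at most $k$ on $X$. Let $\Pi_k$ be the orthogonal projection onto $\cP_k\ominus\cP_{k-1}$, a space of dimension $N_k\sim d^k/k!$. We make one assumption on the labels.

\begin{defi}
We call $P$ non-separable in degree $j$ if there is $c_0>0$, independent of $d$, such that $\int\max\{-yg(x),0\}\,dP\ge c_0\|g\|$ for all $g\in\cP_j$.
\end{defi}

This holds in every degree when $\eta$ is bounded away from $0$ and $1$, by (F1) below. All limits are taken as $d\to\infty$. A \emph{test function} is a measurable $\varphi(z,t)$, possibly depending on $d$, that is bounded and Lipschitz in $t$ uniformly in $z$ and $d$. Throughout, $\xi$ is a standard normal variable independent of $z\sim P$, and
$$\tau_0=C\sum_{j>k}b_j .$$

\begin{thm}\label{thm1}
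Let $V$ be admissible, $k\ge1$ and $m/N_k\to\delta\in(0,\infty)$, and let $P$ be non-separable in degree $k-1$. Put $\mu=1/(Cb_k\delta)$. The problem
\begin{equation}\label{saddle}
\min_{f\in\cP_k,\ \sigma\ge0}\ \sup_{s>0}\Big\{\EE V_{\tau_0+s}\big(yf(x)+\sigma\xi\big)-\frac{\sigma^2}{2\delta s}+\frac\mu2\big(\|\Pi_kf\|^2+\sigma^2\big)\Big\}
\end{equation}
has a unique solution $(f_*,\sigma_*,s_*)$. The norm of $f_*$ is bounded, and $\sigma_*,s_*$ are bounded away from $0$ and $\infty$. Put $G=yf_*(x)+\sigma_*\xi$ and $\tau=\tau_0+s_*$. The following limits hold in probability, for every test function $\varphi$.

(1) At a new point,
$$\int\varphi(z,yf_\z(x))\,dP-\EE\varphi(z,G)\to0,\qquad \cR(\sgn f_\z)-\Prob\{G<0\}\to0 .$$

(2) On the sample,
$$\frac1m\sum_{i=1}^m\varphi(z_i,y_if_\z(x_i))-\EE\varphi\big(z,\prox_{\tau V}(G)\big)\to0 .$$

(3) For the SVM, the fraction of piled data satisfies
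$$\frac1m\#\{i:y_if_\z(x_i)=1\}-\Prob\{1-\tau\le G\le1\}\to0 .$$
\end{thm}

The solution satisfies
\begin{gather}
\EE\big[V_\tau'(G)\,yg(x)\big]+\mu\langle\Pi_kf_*,g\rangle=0\quad\text{for all }g\in\cP_k,\label{eq1}\\
\sigma_*^2=\delta s_*^2\,\EE V_\tau'(G)^2,\qquad \frac1{\delta s_*}=\mu+\EE V_\tau''(G).\label{eq2}
\end{gather}
By (3), the kernel SVM piles a positive fraction of its data however large $k$ is. For a LUM with $p<\infty$, the variable $\prox_{\tau V}(G)$ has a bounded density, so by (2) the piled fraction tends to zero.

Learning curves of the kernel SVM at $m\asymp d^k$ were predicted in 1999 by Dietrich, Opper and Sompolinsky \cite{DOS}, using the non-rigorous replica method. That method has also been applied to linear LUMs \cite{HY}. For the square loss, where $f_\z$ has a closed form, the curves were established in \cite{GMMM} between the scales $d^k$ and in \cite{XHMLP} at these scales. For other convex losses, formulas of the type (\ref{saddle}) are known for linear models \cite{EK,TAH}. They extend to sub-Gaussian features with nearly Gaussian projections \cite{HL,MS}, but polynomial features of degree $k\ge2$ have neither property. The closest work we know is that of Wen, Hu, Lu, Fan and Misiakiewicz \cite{WHLFM} on random features at $m\asymp d^2$. They show that Gaussian equivalence can fail, and they repair it by keeping a low-dimensional non-Gaussian component.

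We know of no earlier rigorous result of this kind for a non-quadratic loss and general $k$. Theorem \ref{thm1} also allows nonsmooth losses and assumes no model for $\eta$. The non-Gaussian part of the answer is the polynomial $f_*$. The main point of the proof is that the fluctuation around $f_*$ cannot correlate with any of $e^{o(m)}$ prescribed directions, and that so few directions suffice to detect every non-Gaussian polynomial in the range of $\Pi_k$.

The remaining sample sizes are simpler. We write $a\ll b$ for $a/b\to0$, and $\cE_\tau(f)=\int V_\tau(yf(x))\,dP$.

\begin{thm}\label{thm2}
Let $V$ be admissible, $k\ge0$ and $N_k\ll m\ll N_{k+1}$, and let $P$ be non-separable in degree $k$. Then, in probability,
$$\inf_{f\in\cP_k}\|f_\z-f\|\to0,\qquad \cE_{\tau_0}(f_\z)-\min_{f\in\cP_k}\cE_{\tau_0}(f)\to0 .$$
\end{thm}

This is an analogue of the self-induced ridge penalty of \cite{GMMM}. For linear predictors, similar changes of loss were found in \cite{Sh,ZKSSS}. Every polynomially bounded sequence $m\to\infty$ has a subsequence in the regime of Theorem \ref{thm1} or of Theorem \ref{thm2}.

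Theorem \ref{thm2} shows that the relevant comparison theorem is the one for $V_{\tau_0}$. For a LUM loss, $V_{\tau_0}$ has slope $-1$ up to $\frac p{1+p}-\tau_0$. When this number is positive, the argument of \cite{FX} gives a linear comparison theorem with constant $(\frac p{1+p}-\tau_0)^{-1}$. Otherwise $V_{\tau_0}$ is curved just to the right of the origin, like the losses with $p=0$. Thus a large cost $C$ makes even the SVM a soft classifier. This has an unexpected consequence for data piling.

\begin{thm}\label{thm3}
Let $X$ be the cube, $V$ a LUM loss, $k\ge1$ and $N_k\ll m\ll N_{k+1}$. The following are equivalent.

(1) $\cR(\sgn f_\z)\to\cR(f_c)$ in probability whenever $\eta$ is a fixed polynomial of degree at most $k$, in finitely many coordinates, with values in $(0,1)$.

(2) $p=\infty$ and $\tau_0\ge2$.

\noindent If (2) holds, then for all such $\eta$ we have $\|f_\z-(2\eta-1)\|\to0$ and $\frac1m\#\{i:y_if_\z(x_i)=1\}\to1$ in probability.
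\end{thm}

So every LUM that avoids piling, DWD included, is inconsistent on some such problem, whatever the fixed value of $C$. The implication from (2) to (1) is close to the results of \cite{KMDM} on the hard-margin SVM. At the scales $d^k$ themselves, the distinction between $p>0$ and $p=0$ found in \cite{FX} appears in a much stronger form.

\begin{thm}\label{thm4}
Let $X$ be the cube, $V$ a LUM loss and $k\ge1$. Let $\eta\not\equiv\frac12$ be a fixed function of the first $k-1$ coordinates with values in $(0,1)$. In probability, $\cR(\sgn f_\z)-\cR(f_c)$ tends to $0$ if $N_{k-1}\ll m\ll N_k$ or $N_k\ll m\ll N_{k+1}$, and to a constant $e(\eta)>0$ if $m/N_k\to\delta\in(0,\infty)$.

(1) If $0<p\le\infty$ and $C<\frac p{1+p}$, then
$$\sup_\eta e(\eta)\le\exp\Big\{-\frac1{8\delta C^2}\Big(\frac p{1+p}-C\Big)^2\Big\}.$$

(2) If $p=0$, then $\sup_\eta e(\eta)\ge cC$ for all small $C$, with $c>0$ independent of $C$.
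\end{thm}

\section{Proof of the Theorems}

We write $\Ez$ for the sample average and $|\cdot|$ for the Euclidean norm. The letter $c$ denotes positive constants independent of $d$. Put $L=V_{\tau_0}$. This loss is admissible, $L'$ is $1/\tau_0$-Lipschitz, $L'(0)<0$, and $L(t)\ge|L'(0)|\max\{-t,0\}$. We use the standard identities
$$\prox_{\tau V}(t)=t-\tau V_\tau'(t),\qquad L_s=V_{\tau_0+s},\qquad \prox_{\tau_0V}\circ\prox_{sL}=\prox_{(\tau_0+s)V}.$$

Let $\chi_l:X\to\RR^{N_l}$ list an orthonormal basis of the range of $\Pi_l$. The kernel $Q_l(x,x')=\chi_l(x)\cdot\chi_l(x')/N_l$ depends only on $x\cdot x'$, and $Q_l(x,x)=1$. We abbreviate $\chi=\chi_k$ and $N=N_k$. Five facts are needed.

\medskip
\noindent{\bf (F1)} For fixed $j$ and $1\le r<\infty$, the $L^r$ and $L^2$ norms on $\cP_j$ are equivalent, uniformly in $d$. This is hypercontractivity \cite{Be,Bo}.

\medskip
\noindent{\bf (F2)} If $\phi$ is $1$-Lipschitz, then symmetrization and contraction \cite{LT} give
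$$\EE\sup_{g\in\cP_j,\,\|g\|\le R}\big|(\Ez-\EE)\phi(yg(x))\big|\le4R\sqrt{\dim\cP_j/m}.$$

\noindent{\bf (F3)} We have $K=\sum_la_lQ_l$ with $a_l\ge0$, $\sum_la_l=1$, and $a_l\to b_l$ for each fixed $l$. For large $d$, the eigenvalues $a_l/N_l$ with $l>k$ are at most $1/N_{k+1}$.

Indeed, $(x\cdot x'/d)^j$ is a convex combination of the $Q_l$ in which the weight of $Q_j$ tends to $1$, so dominated convergence gives the first claim. On the sphere the second holds because $N_l$ increases. On the cube, the eigenvalue of $(x\cdot x'/d)^j$ in degree $l$ is $j!$ times the coefficient of $u^j$ in $\cosh^{d-l}(u/d)\sinh^l(u/d)$. Since $\cosh^2=1+\sinh^2$, it does not increase when $l$ is replaced by $l+2$. So only $l=k+1$ and $l=k+2$ matter.

\medskip
\noindent{\bf (F4)} For every symmetric matrix $A$, we have ${\rm Var}(\chi^TA\chi)\le cN^2d^{-1/2}\|A\|_{\rm op}^2$.

To see this, let $T$ be the map $A\mapsto\chi^TA\chi$, with the Frobenius norm on matrices. Then $TT^*$ has kernel $N^2Q_k^2$, a polynomial of degree $2k$. By (F1), its eigenvalue in degree $1\le l\le2k$ is
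$$N^2\int Q_k(x,x')^2Q_l(x,x')\,dP_X(x')\le N^2\|Q_k(x,\cdot)\|_{L^4}^2\|Q_l(x,\cdot)\|\le cN/\sqrt{N_l}.$$
Finally, $N_l\ge d$ for large $d$, and $\|A\|_F^2\le N\|A\|_{\rm op}^2$.

\medskip
\noindent{\bf (F5)} For $k\ge1$ there is a finite set $\mathcal N\subset\RR^N$ of vectors of norm at most $c$, with $\log\#\mathcal N=o(N)$, that has the following property. If $|w|$ is bounded and $\max_{u\in\mathcal N}|u\cdot w|\to0$, then for each $t\in\RR$,
$$\int e^{itw\cdot\chi}\,dP_X-e^{-t^2|w|^2/2}\to0 .$$

Write $w\cdot\chi(x)=\langle W,x^{\otimes k}\rangle$. Here $W$ is a symmetric tensor that vanishes on diagonals (cube) or is traceless (sphere), and $k!\|W\|_F^2=(1+o(1))|w|^2$. For $1\le r<k$, let $W_r$ be $W$ arranged as a $d^r\times d^{k-r}$ matrix. Then $\|W_r\|_{\rm op}\le2\max|a^TW_rb|$, where $a,b$ range over $\frac14$-nets of the unit spheres, of sizes at most $9^{d^r}$ and $9^{d^{k-r}}$. Let $\mathcal N$ represent these linear functionals of $w$ and the entries of $W$. Then $\log\#\mathcal N=O(d^{k-1}+\log d)$.

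For $k\ge2$ the hypothesis gives $\|W_r^TW_r\|_F\to0$ for all $r$. By the theorem of Nualart and Peccati \cite{NP}, this implies that $\langle W,x^{\otimes k}\rangle$ is asymptotically normal when $x$ is a standard Gaussian vector. The sphere case follows by homogeneity, since $|x|/\sqrt d\to1$. The cube case follows from the theorem of Nourdin, Peccati and Reinert \cite{NPR}: multilinear homogeneous sums of degree $k\ge2$ that are asymptotically normal for Gaussian inputs are also asymptotically normal for independent signs. For $k=1$, the sphere case is classical and the cube case is Lindeberg's theorem. Central limit theorems for Wiener chaos are also used in \cite{WHLFM}.

\medskip
The first lemma adapts the method of Rudelson and Vershynin \cite{RV} for cut norms.

\begin{lem}\label{lem.cut}
Let $K'$ be a positive semidefinite kernel with $K'(x,x)\le1$, whose integral operator has norm $\Lambda$. For $0<\varepsilon\le1$, let $\Delta_\varepsilon$ be the maximum of $\sum_{i\ne j}u_iv_jK'(x_i,x_j)$ over $u,v\in[-1,1]^m$ with at most $\varepsilon m$ nonzero entries each. Then $\EE\Delta_\varepsilon\le cm(\sqrt\beta+\beta)$, where $\beta=\varepsilon m\Lambda$ and $c$ is absolute.
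\end{lem}

\begin{proof}
Put each index in $I$ or in $J$ by a fair coin. The sum over $i\ne j$ is four times the expected sum over $I\times J$. Fix $I,J$ and condition on $(x_j)_{j\in J}$. Let $g_v=\sum_{j\in J}v_jK'(x_j,\cdot)$ and $R=\max_v\|g_v\|$, so that $R^2\le\Lambda(m+\Delta_\varepsilon)$. With $t=R/(2\sqrt\varepsilon)$,
$$\sum_{i\in I}u_ig_v(x_i)\le\varepsilon mt+\sum_{i\in I}(|g_v(x_i)|-t)_+,\qquad \int(|g_v|-t)_+\,dP_X\le\frac{\sqrt\varepsilon R}2,$$
because $4t(|g|-t)_+\le g^2$. Let $\omega_i$ be independent signs. By symmetrization and contraction, the expected maximum over $u,v$ is at most
$$\sqrt\varepsilon\,m\,\EE R+2\,\EE\max_v\sum_{j\in J}v_j\sum_{i\in I}\omega_iK'(x_i,x_j).$$
Since $|v|^2\le\varepsilon m$ and $\iint K'^2\le\Lambda$, the last term is at most $2m\sqrt\beta$. Hence $A=\EE\Delta_\varepsilon/m$ satisfies $A\le4\sqrt{\beta(1+A)}+8\sqrt\beta$, which gives the claim.
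\end{proof}

When $m/N\to\delta$, the choice $K'=Q_k$ shows that
\begin{equation}\label{S}
S_\varepsilon:=\max_{\#I\le\varepsilon m,\ |v_i|\le1}\Big|\frac1m\sum_{i\in I}v_i\chi(x_i)\Big|\qquad\text{satisfies}\qquad\EE S_\varepsilon^2\le c\sqrt\varepsilon .
\end{equation}
In particular $\Ez|\theta\cdot\chi|\le S_1|\theta|$ for all $\theta$, and $S_1=O_P(1)$.

Call a family $\{F_u\}$ of functions of the sample \emph{stable} if, for every $\beta>0$, there are $\varepsilon>0$ and events $\Omega$ with the following properties for large $d$. First, $\Prob(\Omega)\ge1-\beta$. Second, $\sup_u|F_u(\z)-F_u(\z')|\le\beta$ whenever $\z,\z'\in\Omega$ differ in at most $\varepsilon m$ points.

\begin{lem}\label{lem.conc}
For a stable family with $e^{o(m)}$ members, $\max_u|F_u-{\rm median}(F_u)|\to0$ in probability.
\end{lem}

\begin{proof}
Let $\beta<1/4$. Let $A$ be the part of $\Omega$ where $F_u$ is at most its median, and $B$ the part where it exceeds the median by more than $\beta$. These sets are at Hamming distance greater than $\varepsilon m$. The bounded differences inequality \cite{Mc}, applied to the distance from $A$, gives $\Prob(A)\Prob(B)\le e^{-\varepsilon^2m}$. As $\Prob(A)\ge1/4$, we get $\Prob(B)\le4e^{-\varepsilon^2m}$. Treat the lower tail in the same way and sum over $u$.
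\end{proof}

Next we remove the high degrees. Let $f^\circ$ be the projection of $f_\z$ onto $\cP_k$.

\begin{lem}\label{lem.high}
Suppose $m\ll N_{k+1}$. Then $\|f_\z-f^\circ\|=o_P(1)$. Moreover there are numbers $e_i$, with $\frac1m\sum_i|e_i|=o_P(1)$, such that
\begin{equation}\label{train}
y_if_\z(x_i)=\prox_{\tau_0V}\big(y_if^\circ(x_i)+e_i\big)
\end{equation}
and $f^\circ$ minimizes over $\cP_k$ the functional
\begin{equation}\label{reduced}
\frac1m\sum_{i=1}^mL(y_if(x_i)+e_i)+\sum_{l\le k}\frac{N_l}{2Cma_l}\|\Pi_lf\|^2 .
\end{equation}
\end{lem}

\begin{proof}
Optimality in (\ref{alg}) gives $f_\z=C\sum_iy_i\alpha_iK(x_i,\cdot)$ with $-\alpha_i\in\partial V(y_if_\z(x_i))\subset[-1,0]$. Replacing $K$ by $K'=\sum_{l>k}a_lQ_l$ in this sum gives $f_\z-f^\circ$. By (F3) and Lemma \ref{lem.cut}, $K'$ has $\Delta_1=o_P(m)$. Therefore
$$\|f_\z-f^\circ\|^2\le C^2(m+\Delta_1)/N_{k+1}=o_P(1).$$
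Put $e_i=y_i(f_\z-f^\circ)(x_i)-\tau_0\alpha_i$. Since $CK'(x,x)\to\tau_0$, we have $\sum_i|e_i|\le C\Delta_1+o(m)$. The identity $y_if^\circ(x_i)+e_i=y_if_\z(x_i)-\tau_0\alpha_i$ gives (\ref{train}), and also $L'(y_if^\circ(x_i)+e_i)=-\alpha_i$. Hence $f^\circ=C\sum_iy_i\alpha_i(K-K')(x_i,\cdot)$ is exactly the optimality condition for (\ref{reduced}).
\end{proof}

From now until the end of the proof of Theorem \ref{thm1}, we assume its hypotheses. By Lagrange duality, (\ref{saddle}) is equivalent to minimizing the convex functional
$$\Psi(f,\sigma,U)=\EE L\big(yf(x)+\sigma\xi-U\big)+\frac\mu2\big(\|\Pi_kf\|^2+\sigma^2\big)$$
over $f\in\cP_k$, $\sigma\ge0$ and functions $U(z,\xi)$ with $\|U\|\le\sigma/\sqrt\delta$. Let $\Psi_*$ be its infimum.

\begin{lem}\label{lem.limit}
Problem (\ref{saddle}) has a unique solution. It satisfies (\ref{eq1}), (\ref{eq2}) and the bounds in Theorem \ref{thm1}, and $\Psi$ is minimized at $(f_*,\sigma_*,s_*V_\tau'(G))$. If $\Psi(f,\sigma,U)\le\Psi_*+\beta$ with $0\le\beta\le1$, then $\|f-f_*\|^2\le c\sqrt\beta$.
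\end{lem}

\begin{proof}
On the set $\{\Psi\le L(0)+1\}$, the penalty bounds $\Pi_kf$, $\sigma$ and $U$, and non-separability then bounds $f$. So a minimizer $(f_*,\sigma_*,U_*)$ exists. Put $G=yf_*+\sigma_*\xi$ and $D=L'(G-U_*)$. Varying $f$, and scaling $(\sigma,U)$, gives
\begin{equation}\label{kkt}
\EE[Dyg]+\mu\langle\Pi_kf_*,g\rangle=0\quad(g\in\cP_k),\qquad \EE[D(\sigma_*\xi-U_*)]+\mu\sigma_*^2=0 .
\end{equation}
Thus $\|\Pi_kf_*\|+\sigma_*\le c\|D\|$. It follows that $\|D-L'(yg_*)\|\le c\|D\|$, where $g_*=f_*-\Pi_kf_*$. Non-separability and the Cauchy--Schwarz inequality give $\Prob\{yg_*\le0\}\ge c_0^2$, so $\|L'(yg_*)\|\ge c_0|L'(0)|$. Hence $\|D\|\ge c$.

If $\sigma_*$ were $0$, then $\EE[D\xi]=0$, and $\Psi$ would decrease in the direction $(\sigma,U)=(\sqrt\delta\|D\|,D)$. So $\sigma_*>0$. Optimality of $U_*$ in its ball gives $U_*=s_*D$, with $s_*=\sigma_*/(\sqrt\delta\|D\|)$. Therefore $G-U_*=\prox_{s_*L}(G)$ and $D=V_\tau'(G)$. Now (\ref{kkt}) and Gaussian integration by parts give (\ref{eq1}) and (\ref{eq2}). Since $0\le V_\tau''\le1/\tau_0$,
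\begin{equation}\label{sbounds}
\frac1{\delta(\mu+1/\tau_0)}\le s_*\le Cb_k,\qquad \sigma_*=\sqrt\delta\,s_*\|D\| .
\end{equation}
The derivative in $s$ of the expression in (\ref{saddle}) has the sign of $\sigma_*^2-\delta s^2\EE L_s'(G)^2$. This is strictly decreasing in $s$, so $s_*$ is the unique maximizer.

Let $\Psi(f,\sigma,U)\le\Psi_*+\beta$. Strong convexity in $\sigma$ gives $|\sigma-\sigma_*|\le c\sqrt\beta$. Let $\Theta(f,\sigma)$ be the expression in (\ref{saddle}) at $s=s_*$. Then $\Theta\le\Psi$ and $\Theta(f_*,\sigma_*)=\Psi_*$, so
$$\Theta(f,\sigma_*)-\Theta(f_*,\sigma_*)\le c\sqrt\beta .$$
By (\ref{eq1}), $f_*$ is a stationary point of $\Theta(\cdot,\sigma_*)$. The function $t\mapsto\EE V_\tau(t+\sigma_*\xi)$ has second derivative at least $c_T>0$ on $[-T,T]$, because $(\tau,\sigma_*)$ stays in a compact subset of $(0,\infty)^2$. So the left side is at least $\frac12c_T\EE[(f-f_*)^2;\ |f|,|f_*|\le T]$. By (F1) and Chebyshev's inequality, this expectation is at least $\frac12\|f-f_*\|^2$ when $T$ is a large constant. This proves the last claim, and $\beta=0$ gives uniqueness.
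\end{proof}

We now fix the part of degree below $k$. For $g\in\cP_{k-1}$ and $\theta\in\RR^N$, let
$$J_g(\theta)=\Ez L\big(yg(x)+y\,\theta\cdot\chi(x)\big)+\frac\mu2|\theta|^2 .$$
Let $\Psi_g$ be the minimum of $\Psi$ under the constraint $f-\Pi_kf=g$.

\begin{prop}\label{prop}
Let $g\in\cP_{k-1}$ be deterministic with bounded norm. Let $\theta_\z$ minimize $J_g$, put $\hat f=g+\theta_\z\cdot\chi$, and let $(f,\sigma,U)$ attain $\Psi_g$. Then $\min J_g-\Psi_g=o_P(1)$, and for every test function,
\begin{align*}
\int\varphi(z,y\hat f(x))\,dP&=\EE\varphi(z,yf(x)+\sigma\xi)+o_P(1),\\
\Ez\varphi(z,y\hat f(x))&=\EE\varphi(z,yf(x)+\sigma\xi-U)+o_P(1).
\end{align*}
\end{prop}

\begin{proof}
Convolve $L$ with the logistic density of scale $r\le1$, and call the result $\tilde L$. Then
$$|\tilde L-L|\le2r,\qquad|\tilde L'|\le1,\qquad0\le\tilde L''\le1/\tau_0,\qquad|\tilde L'''|\le\tilde L''/r .$$
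Replacing $L$ by $\tilde L$ changes $\min J_g$ by $O(r)$ and, by strong convexity, changes $\theta_\z$ by $O(\sqrt r)$. The triple $(f,\sigma,U)$ remains optimal up to $4r$. By (\ref{S}), it suffices to prove the claims for the smoothed problem with an additional error $O(\sqrt r)$. So we fix $r$ and work with $\tilde L$.

Put $\psi(z)=y\chi(x)$ and $\ell(z,t)=\tilde L(yg(x)+t)$. Derivatives, envelopes $\ell_s$ and proximal maps refer to the variable $t$. Put
$$H=\Ez\big[\ell''(z,\theta_\z\cdot\psi)\psi\psi^T\big]+\mu I,\qquad\bar\theta=\EE\theta_\z,\qquad w=\theta_\z-\bar\theta,$$
and let $\bar\sigma^2=\EE|w|^2$ and $\bar s=\EE\tr H^{-1}/m$. Since $\frac\mu2|\theta_\z|^2\le J_g(0)$, the moment $\EE|\theta_\z|^4$ is bounded. The optimality condition is
\begin{equation}\label{stat}
\mu\theta_\z=-\Ez\big[\ell'(z,\theta_\z\cdot\psi)\psi\big].
\end{equation}

\medskip
\noindent\emph{Step 1: concentration.} By (\ref{stat}), $|\theta_\z|\le S_1/\mu$. If $\z,\z'$ differ in at most $\varepsilon m$ points, the gradients of their objectives differ by at most $S_\varepsilon(\z)+S_\varepsilon(\z')$ everywhere. Hence
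$$|\theta_\z-\theta_{\z'}|\le\big(S_\varepsilon(\z)+S_\varepsilon(\z')\big)/\mu .$$
The quantities $\Ez\varphi(z,y\hat f)$ and $\tr H^{-1}/m$ change by at most a constant times $\varepsilon+S_1|\theta_\z-\theta_{\z'}|$. For the trace, this follows by bounding its change by $\mu^{-2}$ times the trace norm of the change in $H$. The quantity
\begin{equation}\label{Fg}
F_g=\min J_g-J_g(0)
\end{equation}
changes by at most $(S_\varepsilon(\z)+S_\varepsilon(\z'))\max\{|\theta_\z|,|\theta_{\z'}|\}$. This last bound is uniform in $g$ and does not need the smoothing.

Take $\Omega=\{S_1\le A,\ S_\varepsilon\le\varepsilon^{1/8}\}$, with $A$ large and then $\varepsilon$ small. By (\ref{S}), all these quantities are stable, as are $|w|$ and $u\cdot\theta_\z$ for bounded $u$. Apply Lemma \ref{lem.conc}, and use the moment bounds to replace medians by means. We find that $\min J_g$, $\Ez\varphi(z,y\hat f)$ and $\tr H^{-1}/m$ are within $o_P(1)$ of their means, and that
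\begin{equation}\label{free}
|w|=\bar\sigma+o_P(1),\qquad\max_{u\in\mathcal N}|u\cdot w|=o_P(1),\qquad\sup_{|u|\le1}\EE|u\cdot w|\to0 .
\end{equation}

\medskip
\noindent\emph{Step 2: the fluctuation is an independent Gaussian.} Let $w'$ be an independent copy of $w$. By (\ref{free}), $w\cdot w'=o_P(1)$. Fix $t$ and put $h_w=e^{itw\cdot\chi}-e^{-t^2\bar\sigma^2/2}$. Applying (F5) to $w$, $w'$ and $w-w'$ gives $\langle h_w,h_{w'}\rangle=o_P(1)$. The operator $\EE[h_w\otimes h_w]$ on $L^2(P)$ has squared Hilbert--Schmidt norm $\EE|\langle h_w,h_{w'}\rangle|^2$, which tends to $0$. Hence $\sup_{\|a\|\le1}\EE|\langle a,h_w\rangle|^2\to0$.

By Fej\'er's theorem, a test function can be approximated on $|t|\le T$, uniformly in $z$ and $d$, by bounded finite sums $\sum_ja_j(z)e^{it_jt}$ with fixed frequencies and bounded coefficients. Also $\Prob\{|w\cdot\chi|>T\}\le c/T^2$. Applying this to $\varphi(z,yt)$, we obtain
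\begin{equation}\label{gauss}
\sup_{\|a\|\le1}\EE\Big|\int a(z)\big[\varphi(z,w\cdot\psi(z))-\EE_\xi\varphi(z,\bar\sigma\xi)\big]\,dP\Big|\to0 .
\end{equation}
For $a=1$, truncation extends this to functions $\varphi$ that are uniformly locally Lipschitz and of linear growth in $t$.

\medskip
\noindent\emph{Step 3: leaving one point out.} This step follows the method of \cite{EK}. Let $\theta^-$ and $H^-$ be the minimizer and its Hessian when the term of $z_1$ is deleted from $J_g$. They are independent of $z_1$, and $|\theta_\z-\theta^-|\le\sqrt N/(\mu m)$. Write $\psi_j=\psi(z_j)$ and put
$$v=\theta^-\cdot\psi_1,\qquad\kappa_j=\frac1m\psi_j^T(H^-)^{-1}\psi_1,\qquad\tilde t=\prox_{\kappa_1\ell(z_1,\cdot)}(v),$$
$$\tilde\theta=\theta^--\frac1m\ell'(z_1,\tilde t)(H^-)^{-1}\psi_1 .$$
Then $\tilde\theta\cdot\psi_1=\tilde t$. Taylor's formula gives $\nabla J_g(\tilde\theta)=\frac1m\sum_{j\ge2}r_j\psi_j$ with $|r_j|=O(\kappa_j^2)$.

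For $j\ge2$, given the other points, $y_1\kappa_j$ is a polynomial in $x_1$ of degree $k$ and norm $O(m^{-1/2})$. By (F1), $\max_{j\ge2}|\kappa_j|=O_P(m^{-0.4})$. By (\ref{S}) and strong convexity, $|\theta_\z-\tilde\theta|=O_P(m^{-0.8})$. Since $|\psi_j|=\sqrt N$, it follows that
$$t_1:=\theta_\z\cdot\psi_1=\tilde t+o_P(1),\qquad\max_{j\ge2}|(\theta_\z-\theta^-)\cdot\psi_j|=o_P(1).$$
Because $|\ell'''|\le\ell''/r$, the matrix $H-\ell''(z_1,t_1)\psi_1\psi_1^T/m$ lies between $(1-o_P(1))H^-$ and $(1+o_P(1))H^-$. Thus $\tr(H^-)^{-1}/m=\bar s+o_P(1)$, and (F4) gives $\kappa_1=\bar s+o_P(1)$. Using the Sherman--Morrison formula for the last relation, we obtain
\begin{equation}\label{loo}
\begin{gathered}
t_1=v-\bar s\,\ell_{\bar s}'(z_1,v)+o_P(1),\qquad\ell'(z_1,t_1)=\ell_{\bar s}'(z_1,v)+o_P(1),\\
\frac1m\ell''(z_1,t_1)\,\psi_1^TH^{-1}\psi_1=\bar s\,\ell_{\bar s}''(z_1,v)+o_P(1).
\end{gathered}
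\end{equation}
The three error terms are bounded, so they also tend to $0$ in $L^2$.

\medskip
\noindent\emph{Step 4: identifying the limit.} Put $\bar G=\bar\theta\cdot\psi+\bar\sigma\xi$ and $D=\ell_{\bar s}'(z,\bar G)$. We have $v=\bar\theta\cdot\psi_1+(\theta^--\bar\theta)\cdot\psi_1$. The vector $\theta^--\bar\theta$ is independent of $z_1$ and within $o(1)$ of $w$, so it satisfies (\ref{gauss}).

Take expectations in (\ref{stat}), in its inner product with $w$, and in the identity $\tr(H^{-1}H)=N$. By exchangeability, (\ref{loo}) and (\ref{gauss}),
\begin{gather*}
\big|\mu\bar\theta+\EE[D\psi]\big|=o(1),\qquad\mu\bar\sigma^2=-\bar\sigma\,\EE[D\xi]+\bar s\|D\|^2+o(1),\\
1/\delta=\mu\bar s+\bar s\,\EE\ell_{\bar s}''(z,\bar G)+o(1).
\end{gather*}
For the first relation we used $a=u\cdot\psi$ in (\ref{gauss}), with $u$ any unit vector. The third bounds $\bar s$ away from $0$ and $\infty$, independently of $r$. Since $\EE[D\xi]=\bar\sigma\,\EE\ell_{\bar s}''(z,\bar G)$, the last two relations give
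$$\bar\sigma=\sqrt\delta\,\bar s\|D\|+o(1),\qquad\EE[D\xi]=\|D\|/\sqrt\delta-\mu\bar\sigma+o(1).$$
In the same way $\EE\min J_g=\bar\Psi+o(1)$, where
$$\bar\Psi=\EE\ell(z,\bar G-\bar sD)+\frac\mu2\big(|\bar\theta|^2+\bar\sigma^2\big).$$

The triple $(g+\bar\theta\cdot\chi,\bar\sigma,\bar sD)$ is within $o(1)$ of a feasible one. So the constrained minimum of the smoothed $\Psi$ is at most $\bar\Psi+o(1)$. Conversely, write $f=g+\theta\cdot\chi$ and bound $\ell$ below by its tangent at $\bar G-\bar sD$, which has slope $D$. The relations above give, for the smoothed $\Psi$,
$$\Psi(f,\sigma,U)\ge\bar\Psi+\frac\mu2|\theta-\bar\theta|^2+\frac\mu2(\sigma-\bar\sigma)^2+\Big(\frac{\sigma\|D\|}{\sqrt\delta}-\EE[DU]\Big)-o(1).$$
The three terms after $\bar\Psi$ are nonnegative, and $(f,\sigma,U)$ is optimal up to $4r$. Hence each of them is at most $4r+o(1)$, and $|\bar\Psi-\Psi_g|\le cr+o(1)$. Moreover,
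$$\|U-\bar sD\|^2\le\Big(\frac\sigma{\sqrt\delta}-\bar s\|D\|\Big)^2+2\bar s\Big(\frac{\sigma\|D\|}{\sqrt\delta}-\EE[DU]\Big)\le cr+o(1),$$
with $c$ independent of $r$. The claim about a new point now follows from (\ref{gauss}). The other two follow from (\ref{loo}), (\ref{gauss}) and the concentration in Step 1.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm1}}]
We first show that, for every $R$,
\begin{equation}\label{unif}
\sup_{g\in\cP_{k-1},\ \|g\|\le R}\big|\min J_g-\Psi_g\big|=o_P(1).
\end{equation}
Since $\dim\cP_{k-1}=o(m)$, the ball has, for each $\beta>0$, a $\beta$-net with $e^{o(m)}$ points. The family (\ref{Fg}) is stable, so by Lemma \ref{lem.conc} it is uniformly close to its medians on the net. Proposition \ref{prop} holds along every deterministic sequence $g$, so these medians are uniformly close to $\Psi_g-\EE L(yg)$. By (F2), $J_g(0)-\EE L(yg)$ is uniformly $o_P(1)$. Also by (F2), with probability tending to one, both $\min J_g$ and $\Psi_g$ are $2$-Lipschitz in $g$. Letting $\beta\to0$ proves (\ref{unif}).

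Write $f^\circ=g^\circ+\theta^\circ\cdot\chi$ with $g^\circ\in\cP_{k-1}$. Comparing $f^\circ$ with $0$ in (\ref{reduced}) gives $|\theta^\circ|=O_P(1)$ and, by (\ref{S}), $\Ez\max\{-yg^\circ,0\}=O_P(1)$. By (F2) and non-separability, this average is at least $(c_0-o_P(1))\|g^\circ\|$. Hence $\|g^\circ\|=O_P(1)$.

On bounded sets, (\ref{reduced}) at $f=g+\theta\cdot\chi$ differs from $J_g(\theta)$ by $o_P(1)$, uniformly. With $g_*=f_*-\Pi_kf_*$, we therefore get from (\ref{unif})
$$\Psi_{g^\circ}\le J_{g^\circ}(\theta^\circ)+o_P(1)\le\min J_{g_*}+o_P(1)=\Psi_*+o_P(1).$$
Lemma \ref{lem.limit} gives $\|g^\circ-g_*\|=o_P(1)$. So $\theta^\circ$ minimizes $J_{g_*}$ up to $o_P(1)$, and it is within $o_P(1)$ of the exact minimizer. Let $\hat f$ be as in Proposition \ref{prop} with $g=g_*$. By (F2) and (\ref{S}),
$$\|f^\circ-\hat f\|+\Ez|f^\circ-\hat f|=o_P(1).$$

Proposition \ref{prop} and Lemma \ref{lem.high} now give the first limit in (1). The second follows because $G$ has a bounded density. They also show that the pairs $(z_i,\ y_if^\circ(x_i)+e_i)$ are asymptotically distributed as $(z,\prox_{s_*L}(G))$, in the sense of test functions. Together with (\ref{train}), this gives (2).

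For the SVM, (\ref{train}) says that $y_if_\z(x_i)=1$ exactly when $y_if^\circ(x_i)+e_i\in[1-\tau_0,1]$. The map $\prox_{s_*L}$ is increasing and bi-Lipschitz, and it sends $[1-\tau,1]$ onto $[1-\tau_0,1]$. So $\prox_{s_*L}(G)$ has a bounded density, and (3) follows.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm2}}]
The first limit is in Lemma \ref{lem.high}. Now $\dim\cP_k=o(m)$. As above, non-separability and (F2) show that $\|f^\circ\|=O_P(1)$, and that the minimizers of $\cE_{\tau_0}$ on $\cP_k$ are bounded. On bounded subsets of $\cP_k$, the functional (\ref{reduced}) equals $\cE_{\tau_0}+o_P(1)$ uniformly, again by (F2). So $f^\circ$ minimizes $\cE_{\tau_0}$ on $\cP_k$ up to $o_P(1)$. Finally, $|\cE_{\tau_0}(f_\z)-\cE_{\tau_0}(f^\circ)|\le\|f_\z-f^\circ\|$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm3}}]
Write $\rho=2\eta-1$ and $\Phi_u(t)=\frac{1+u}2L(t)+\frac{1-u}2L(-t)$, so that $\cE_{\tau_0}(f)=\int\Phi_{\rho(x)}(f(x))\,dP_X$.

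Assume (2). Then $L(t)=(1-t)^2/(2\tau_0)$ on $[1-\tau_0,1]\supset[-1,1]$. Hence $\Phi_u(t)-\Phi_u(u)=(t-u)^2/(2\tau_0)$ for $|t|\le1$. Since $\max|\rho|<1$, convexity gives
$$\Phi_{\rho(x)}(t)-\Phi_{\rho(x)}(\rho(x))\ge c\min\{|t-\rho(x)|^2,|t-\rho(x)|\}\qquad(t\in\RR).$$
As $\rho\in\cP_k$, Theorem \ref{thm2} and (F1) give $\|f^\circ-\rho\|=o_P(1)$. Thus $\|f_\z-\rho\|=o_P(1)$, which implies (1). By (F2), all but $o_P(m)$ of the numbers $y_if^\circ(x_i)+e_i$ lie in $(-1,1)$. By (\ref{train}), these points are piled.

Now assume (1). Let $\mathcal Q$ be the space of polynomials of degree at most $k$ on $\{-1,1\}^{k+1}$. It consists of the functions orthogonal to the product $\pi(x)$ of all $k+1$ coordinates. For $\rho\in\mathcal Q$ with $|\rho|<1$, let $M(\rho)$ be the compact convex set of minimizers of $\cE_{\tau_0}$ on $\mathcal Q$.

We claim that $M(\rho)$ contains some $f$ with $f\rho\ge0$ everywhere. If not, compactness gives $\beta>0$ such that every $f\in\mathcal Q$ that is optimal up to $\beta$ has $f\rho\le-\beta$ at some point. Freezing the other $d-k-1$ coordinates turns $f^\circ$ into an element of $\mathcal Q$. By Theorem \ref{thm2} and Markov's inequality, this element is optimal up to $\beta$ for all but an $o_P(1)$ fraction of the frozen values. Since $\|f_\z-f^\circ\|=o_P(1)$, the excess misclassification error stays bounded away from $0$. This contradicts (1).

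For $0<|u|<1$, the function $\Phi_u$ has a unique minimizer $\zeta(u)$. Indeed, $L'$ is locally constant only where it equals $-1$ or $0$, so $\Phi_u'$ cannot vanish on an interval. The function $\zeta$ is odd and nondecreasing.

Take $u,v>0$ with $u+v<1$. Choose $\rho\in\mathcal Q$ so that $\pi\rho$ equals $0$ at one point $x_0$, equals $u$, $v$ and $-u-v$ at three other points, and equals $\frac12$ and $-\frac12$ equally often elsewhere. Apply the claim to $\rho\pm\varepsilon$ and let $\varepsilon\to0$. This gives $f^\pm\in M(\rho)$ with $\pm f^\pm(x_0)\ge0$. By convexity, some $f\in M(\rho)$ has $f(x_0)=0$.

The Lagrange condition for $f$ is $\Phi_{\rho(x)}'(f(x))=\nu\pi(x)$ for some constant $\nu$. At $x_0$ the left side is $\Phi_0'(0)=0$, so $\nu=0$. Hence $f(x)=\zeta(\rho(x))$ for $x\ne x_0$, and orthogonality to $\pi$ becomes
$$\zeta(u)+\zeta(v)=\zeta(u+v).$$
Being monotone, $\zeta$ must be linear on $(0,1)$. If $p<\infty$, then $L'<0$ everywhere, so $\zeta(u)\to\infty$ as $u\to1$. If $p=\infty$ and $\tau_0<2$, then $\zeta(u)=1-\tau_0\frac{1-u}{1+u}$ for $u$ near $1$. Neither function is linear, so (2) holds.
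\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm4}}]
Every function of $k-1$ binary coordinates lies in $\cP_{k-1}$. In the two non-critical regimes, Theorem \ref{thm2} therefore shows that $f_\z$ asymptotically minimizes the risk of the relevant envelope over all measurable functions. That envelope is convex with negative derivative at $0$, so the excess misclassification error tends to $0$ \cite{BJM}.

Let $m/N_k\to\delta$. By uniqueness and symmetry, $f_*$ depends only on the first $k-1$ coordinates, and the solution of (\ref{saddle}) does not depend on $d$. Put $\bar V(t)=\EE V_\tau(t+\sigma_*\xi)$. By (\ref{eq1}), $t=f_*(x)$ satisfies
\begin{equation}\label{point}
\eta(x)\bar V'(t)=(1-\eta(x))\bar V'(-t).
\end{equation}
So $f_*$ has the sign of $2\eta-1$, and Theorem \ref{thm1} gives
$$e(\eta)=\int|2\eta(x)-1|\,\Prob\{\sigma_*\xi>|f_*(x)|\}\,dP_X>0 .$$
By (\ref{sbounds}), $\tau\le C$ and $\sigma_*\le\sqrt\delta\,C$.

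Case I: $p>0$. Put $a=\frac p{1+p}-\tau$, so that $V_\tau'=-1$ on $(-\infty,a]$. By symmetry, consider a point with $\eta(x)>\frac12$. There (\ref{point}) gives $\eta(x)\Prob\{t+\sigma_*\xi\le a\}\le1-\eta(x)$, and hence $2\eta(x)-1\le\Prob\{\sigma_*\xi>a-t\}$. The integrand is therefore at most
$$\Prob\{\sigma_*\xi>a-t\}\,\Prob\{\sigma_*\xi>t\}\le\Prob\{\sigma_*\xi>a/2\}\le e^{-a^2/(8\sigma_*^2)} .$$
This proves (1).

Case II: $p=0$. Here the constants do not depend on the small number $C$. Take $\eta\equiv(1+C)/2$, so that $f_*$ is a constant $t>0$. Then $\Prob\{G\le0\}\ge1/8$ and $|V_\tau'(0)|\ge c$, so (\ref{sbounds}) gives $\sigma_*\ge cC$. Since $V_\tau''\ge c$ on $[0,2]$, we have $\bar V''\ge c$ on $[0,1]$. The function $u\mapsto\eta\bar V(u)+(1-\eta)\bar V(-u)$ is thus strongly convex on $[0,1]$, and its slope at $0$ is at least $-C$. Hence $t=O(C)=O(\sigma_*)$, and $e(\eta)=C\Prob\{\sigma_*\xi>t\}\ge cC$.
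\end{proof}

\section{Conclusion}

The comparison theorems of \cite{FX} relate the error of a LUM to its excess risk. In high dimensions we have described the machine itself at every polynomial sample size. The high-degree part of the kernel replaces the loss by a Moreau envelope, and at $m\asymp d^k$ the part of degree $k$ adds an independent Gaussian term to the score. Data piling need not be harmful: between these scales, the only LUM that is consistent for all polynomial class probabilities of degree $k$ on the cube piles almost all of its data. At the scales themselves, the linear piece of the losses with $p>0$ makes the effect of the Gaussian term exponentially small as $C\to0$.

Our results assume a fixed finite cost and uniform inputs, and they give no rate of convergence in $d$. The hard-margin limit $C=\infty$ and anisotropic inputs are not covered.

\end{document}
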